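# Eliminating the Eigenvalue Sum from the Convergence Rate of Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD replaces global averaging by gossip, and its convergence rate pays for this through the spectrum of the mixing matrix. In the bound of Takezawa, Koloskova and Stich (2026), the noise variance is multiplied by $\frac1n\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$, and the heterogeneity by the inverse square of the spectral gap. On a ring, no fixed symmetric matrix brings these factors below order $n$ and $n^4$. We show that both can be reduced polynomially on the same graph, with the same update rule and no extra memory, by varying the weights periodically. On every graph with a spanning tree of bounded degree, the eigenvalue sum is replaced by $\operatorname{polylog}(n)$. At the same time, the spectral gap is replaced by the vertex expansion, up to logarithms. This holds for strongly convex, convex and non-convex objectives, and each node contacts at most one neighbor per round. With homogeneous data, all these graphs need $\tilde{\mathcal O}(n^3)$ transient iterations, whereas the previous bound for the ring was $\mathcal O(n^5)$. We prove that the exponent $3$ is optimal for every schedule with a bounded number of peers.

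## 1 Introduction

In decentralized learning, $n$ nodes train a common model while exchanging parameters along the edges of a graph. The standard method is Decentralized SGD (Lian et al., 2017), which alternates a local stochastic gradient step with one step of gossip averaging. Gossip is inexact, so the local models disagree, and the disagreement slows convergence.

Koloskova et al. (2020) quantified this effect through the spectral gap $p$ of the mixing matrix $\mathbf W$. Takezawa et al. (2026) sharpened the coefficient of the noise from $(1-p)/p$ to
$$K_{\mathbf W}:=\frac1n\sum_{i=2}^n\frac{\lambda_i^2}{1-\lambda_i^2}.$$
They asked whether their theorem extends to time-varying topologies, and proposed designing the communication so that this sum is small.

Their bound still separates topologies by polynomial factors. With homogeneous data, it guarantees linear speedup after $n^3$ rounds on a hypercube, but only after $n^5$ rounds on a ring. Optimizing a fixed symmetric matrix does not close this gap.

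We show that the gap comes from keeping the weights fixed. A weight of one on an edge swaps two models, so a time-varying schedule can move models across a graph much faster than diffusion does. Swaps alone do not reduce the noise term, because noise accumulates unaveraged while the models travel. Our construction keeps averaging the models at all smaller scales while they are in transit.

The paper makes three contributions.

- We extend the theorem of Takezawa et al. to time-varying, random and non-symmetric mixing matrices. A fixed symmetric matrix gives back their rates.
- For every connected graph, we construct a periodic one-peer schedule that replaces $K_{\mathbf W}$ by $\tilde{\mathcal O}(\Delta)$ and $1/p$ by $\tilde{\mathcal O}(\Delta/\psi)$. Here $\Delta$ is the maximum degree of a spanning tree and $\psi$ is the vertex expansion. This is our main result.
- We prove a lower bound that holds for all schedules and constant stepsizes. It determines the best possible transient time on the ring and torus up to logarithms, with and without heterogeneity.

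**Notation:** The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$, and $\mathbf J:=\frac1n\mathbf 1\mathbf 1^\top$. The constants in $\mathcal O$ and $\Omega$, and the constant $c>0$, are absolute. The symbol $\tilde{\mathcal O}$ also hides logarithms.

## 2 Problem Setup

The nodes of a connected graph $G=(V,E)$, with $|V|=n\ge2$, minimize
$$f(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i(\mathbf x):=\mathbb E\,F_i(\mathbf x;\xi_i),\qquad \mathbf x\in\mathbb R^d .$$
For $U\subset V$, let $N(U)$ be the set of nodes outside $U$ with a neighbor in $U$. We use two graph parameters:
$$\psi:=\min_{1\le|U|\le n/2}\frac{|N(U)|}{|U|},\qquad \Delta:=\text{the smallest maximum degree of a spanning tree of }G .$$
We always have $2/n\le\psi\le2$. The parameter $\Delta$ is at most the maximum degree of $G$, and $\Delta\le2$ whenever $G$ has a Hamiltonian path.

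### 2.1 Assumptions

Stochastic gradients are unbiased, and samples are independent across nodes and rounds.

**Assumption 1 (schedule).** The matrices $\mathbf W^{(0)},\mathbf W^{(1)},\ldots\in[0,1]^{n\times n}$ are doubly stochastic, and their off-diagonal entries vanish outside $E$. They are independent of each other and of the samples. In particular, they may be deterministic.

A *one-peer matrix* on a graph is given by a matching and a number $\theta\in[0,1]$ for each matched pair. It maps the values $(a,b)$ of the pair to $((1-\theta)a+\theta b,\ \theta a+(1-\theta)b)$ and leaves unmatched nodes unchanged. Thus $\theta=\frac12$ averages and $\theta=1$ swaps. One-peer matrices are symmetric and doubly stochastic.

**Assumption 2 (non-convex case).** Each $f_i$ is $L$-smooth, and $f^\star:=\inf f>-\infty$. For all $\mathbf x$ and $i$,
$$\mathbb E\|\nabla F_i(\mathbf x;\xi_i)-\nabla f_i(\mathbf x)\|^2\le\sigma^2,\qquad \frac1n\sum_{j=1}^n\|\nabla f_j(\mathbf x)-\nabla f(\mathbf x)\|^2\le\zeta^2. \tag{1}$$

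**Assumption 3 (convex cases).** Each $F_i(\cdot;\xi_i)$ is convex and $L$-smooth, and each $f_i$ is $\mu$-strongly convex with $\mu\ge0$. The bounds (1) are required only at a minimizer $\mathbf x^\star$ of $f$.

Convexity of the individual samples enters only through the standard inequality
$$\frac1n\sum_{i=1}^n\mathbb E\|\nabla F_i(\mathbf x;\xi_i)-\nabla F_i(\mathbf x^\star;\xi_i)\|^2\le2L(f(\mathbf x)-f^\star). \tag{2}$$
Takezawa et al. state convexity for $f_i$ only, but their proof also uses a bound of the form (2). They write $\sigma_\star,\zeta_\star$ for the constants in Assumption 3.

### 2.2 Decentralized SGD

All nodes start at $\mathbf x^{(0)}$ and iterate
$$\mathbf x_i^{(r+1)}=\sum_{j=1}^nW^{(r)}_{ji}\left(\mathbf x_j^{(r)}-\eta\nabla F_j(\mathbf x_j^{(r)};\xi_j^{(r)})\right). \tag{3}$$
Let $\bar{\mathbf x}^{(r)}$ be the average over nodes. Put $F_0:=f(\mathbf x^{(0)})-f^\star$, $r_0:=\|\mathbf x^{(0)}-\mathbf x^\star\|^2$ and $w_r:=(1-\mu\eta/2)^{-(r+1)}$. The errors after $R$ rounds are
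$$\mathcal E_{\rm c}:=\frac{\sum_{r<R}w_r(\mathbb Ef(\bar{\mathbf x}^{(r)})-f^\star)}{\sum_{r<R}w_r},\qquad \mathcal E_{\rm nc}:=\frac1R\sum_{r<R}\mathbb E\|\nabla f(\bar{\mathbf x}^{(r)})\|^2 .$$
We say that (3) *has rate $(A,\tau)$* if, for every $R$ and in each of the three cases, some constant stepsize $\eta\ge0$ gives
$$
\begin{aligned}
&\text{Strongly convex:}&\mathcal E_{\rm c}&=\tilde{\mathcal O}\left(\frac{\sigma^2}{n\mu R}+\frac{LA}{\mu^2R^2}+L\tau r_0\exp\left[-\frac{c\mu R}{L\tau}\right]\right),\\
&\text{Convex }(\mu=0):&\mathcal E_{\rm c}&=\mathcal O\left(\sqrt{\frac{\sigma^2r_0}{nR}}+\left(\frac{ALr_0^2}{R^2}\right)^{1/3}+\frac{L\tau r_0}{R}\right),\\
&\text{Non-convex:}&\mathcal E_{\rm nc}&=\mathcal O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\left(\frac{AL^2F_0^2}{R^2}\right)^{1/3}+\frac{L\tau F_0}{R}\right).
\end{aligned}
$$
To our knowledge, the following is the sharpest earlier result for (3) in this setting.

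**Proposition 1 (Takezawa et al., 2026, Theorem 1).** *Let $\mathbf W^{(r)}=\mathbf W$ be symmetric, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, and let $p:=1-\max_{i\ge2}\lambda_i^2$. Then (3) has rate*
$$\left(\sigma^2K_{\mathbf W}+\frac{(1-p)\zeta^2}{p^2},\ \frac1p\right).$$

For any symmetric mixing matrix on the ring, the test vector $(\cos(2\pi i/n))_i$ gives $1-\lambda_2=\mathcal O(n^{-2})$. Hence $1/p=\Omega(n^2)$ and $K_{\mathbf W}\ge(1-p)/(np)=\Omega(n)$, however the weights are chosen.

## 3 Related Work

**Analyses of Decentralized SGD:** Neglia et al. (2020) and Vogels et al. (2023) used spectral information beyond the gap. Versini et al. (2026) studied the stationary distribution of the iterates. Alghunaim et al. (2026) proved a bound involving all eigenvalues for gradient tracking. The time-varying analyses of Koloskova et al. (2020) and Zhang et al. (2026) rest on worst-case contraction factors, so they do not capture the gain behind $K_{\mathbf W}$.

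**Design of Mixing Matrices:** Wang et al. (2019) sampled matchings of a given graph to obtain a good spectral gap. Ying et al. (2021) and Takezawa et al. (2023) gave fast one-peer sequences, which need particular long-range edges. The quantity $K_{\mathbf W}$ is essentially the steady-state disagreement of noisy consensus (Xiao et al., 2007; Bamieh et al., 2012; Jadbabaie and Olshevsky, 2015). The best gap of a fixed symmetric matrix lies between $\Omega(\psi^2/\log n)$ and $\mathcal O(\psi)$ (Roch, 2005; Olesker-Taylor and Zanetti, 2021).

**Transport on Graphs:** That directed motion can beat diffusion is known from lifted Markov chains (Chen et al., 1999; Diaconis et al., 2000) and from routing by swaps (Alon et al., 1994). Our gain in mixing time follows this principle. The new point is to obtain it together with a polylogarithmic noise coefficient. For general graphs, we also use the tree ordering of Sekanina (1960), short augmenting paths in expanders (Motwani, 1994), and the random-projection argument of the cut-matching game (Khandekar et al., 2009). We prove the versions that we need.

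## 4 Improved Convergence Rates with Periodic Weights

### 4.1 Main Theorems

**Theorem 1.** *Every connected graph $G$ has a deterministic periodic schedule of one-peer matrices, depending only on $G$, for which (3) with a suitable constant stepsize satisfies the following bounds.*

***Strongly Convex Case:*** *Under Assumption 3 with $\mu>0$,*
$$\mathcal E_{\rm c}=\tilde{\mathcal O}\left(\frac{\sigma^2}{n\mu R}+\left(\Delta\sigma^2+\frac{\Delta^2\zeta^2}{\psi^2}\right)\frac{L}{\mu^2R^2}+\frac{\Delta Lr_0}{\psi}\exp\left[-\frac{c\mu\psi R}{\Delta L\log^5n}\right]\right).$$

***Convex Case:*** *Under Assumption 3 with $\mu=0$,*
$$\mathcal E_{\rm c}=\mathcal O\left(\sqrt{\frac{\sigma^2r_0}{nR}}\right)+\tilde{\mathcal O}\left(\left(\left(\Delta\sigma^2+\frac{\Delta^2\zeta^2}{\psi^2}\right)\frac{Lr_0^2}{R^2}\right)^{1/3}+\frac{\Delta Lr_0}{\psi R}\right).$$

***Non-convex Case:*** *Under Assumption 2,*
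$$\mathcal E_{\rm nc}=\mathcal O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}\right)+\tilde{\mathcal O}\left(\left(\left(\Delta\sigma^2+\frac{\Delta^2\zeta^2}{\psi^2}\right)\frac{L^2F_0^2}{R^2}\right)^{1/3}+\frac{\Delta LF_0}{\psi R}\right).$$

Theorem 1 follows immediately from the next two statements. For a schedule, define
$$\boldsymbol\Phi_{t,r}:=\mathbf W^{(t)}\cdots\mathbf W^{(r-1)},\qquad\boldsymbol\Psi_{t,r}:=\boldsymbol\Phi_{t,r}-\mathbf J,$$
$$c_{t,r}:=\tfrac1n\mathbb E\|\boldsymbol\Psi_{t,r}\|_F^2,\qquad \kappa_t:=\sum_{r>t}c_{t,r},\qquad g_k:=\sup_t\left\|\mathbb E[\boldsymbol\Psi_{t,t+k}\boldsymbol\Psi_{t,t+k}^\top]\right\|_{\rm op}^{1/2}.$$
Fix a window length $T\ge1$; for a periodic schedule we take the period. Put
$$K:=\sup_{a\ge0}\frac1T\sum_{t=a}^{a+T-1}\kappa_t,\qquad\Gamma:=\sum_{k\ge1}g_k .$$

**Proposition 2.** *Under Assumption 1, if $K$ and $\Gamma$ are finite, then (3) has rate $(\sigma^2K+\zeta^2\Gamma^2,\ T+\Gamma)$.*

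For a fixed symmetric matrix and $T=1$, geometric series give $K=K_{\mathbf W}$, $\Gamma\le2\sqrt{1-p}/p$ and $1+\Gamma\le2/p$. Thus Proposition 2 contains Proposition 1.

**Theorem 2.** *There are deterministic periodic one-peer schedules with the following parameters.*

1. *On every connected graph, $K=\mathcal O(\Delta\log^4n)$ and $T+\Gamma=\mathcal O(\Delta\psi^{-1}\log^5n)$.*
2. *On the line and the ring, $K=\mathcal O(\log^2n)$ and $T+\Gamma=\mathcal O(n\log n)$.*
3. *On the $\sqrt n\times\sqrt n$ grid and torus, $K=\mathcal O(\log n)$ and $T+\Gamma=\mathcal O(\sqrt n\log n)$.*

Our last theorem limits what any schedule can achieve. Let $(\mathcal E,D)$ stand for either $(\mathcal E_{\rm nc},LF_0)$ or $(L\mathcal E_{\rm c},L^2r_0)$, the latter with $\mu=0$.

**Theorem 3.** *Let $U\subset V$ with $n/4\le|U|\le n/2$, and put $H:=\lfloor|U|/(4|N(U)|)\rfloor$. Let $R\ge8\max\{H,1\}$, $\nu\ge1$, $L,D>0$ and $\sigma,\zeta\ge0$. There is an instance in dimension five, satisfying Assumptions 2 and 3, on which*
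$$\mathcal E=\Omega\left(\min\left\{D,\ \sqrt{\frac{\sigma^2D}{nR}}+\left(\frac{\sigma^2D^2}{\nu R^2}\right)^{1/3}+\min\left\{\zeta^2,\left(\frac{\zeta^2H^2D^2}{R^2}\right)^{1/3}\right\}\right\}\right)$$
*for every constant stepsize and every schedule satisfying Assumption 1 with at most $\nu$ nonzero entries per column.*

### 4.2 Discussion

**Noise Term:** If $\Delta=\mathcal O(1)$, the coefficient of $\sigma^2$ in the second term is polylogarithmic, whatever the spectrum or the bottlenecks of the graph. This covers all bounded-degree graphs, and also dense graphs such as rings of cliques.

The linear dependence of $K$ on $\Delta$ cannot be improved in general. On the star, the leaves together give up weight at most one per round, so $\operatorname{tr}\boldsymbol\Phi_{t,t+k}\ge n-1-k$. For $k<n$, this gives $\|\boldsymbol\Psi_{t,t+k}\|_F^2\ge(n-1-k)^2/n-1$. Hence $K=\Omega(n)$ for every schedule.

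**Heterogeneity Term:** Testing $\mathbf I-\mathbf W$ on centered indicator vectors shows that $p\le4\psi$ for every fixed symmetric matrix. For $\Delta=\mathcal O(1)$, replacing $1/p$ by $\tilde{\mathcal O}(1/\psi)$ therefore loses at most logarithms. On the ring and torus it is a quadratic gain, and the gain also applies to the last term of each rate. Table 1 shows the effect on the transient time.

*Table 1: Transient iterations in the non-convex case, that is, the number of rounds after which the error is $\mathcal O(\sqrt{L\sigma^2F_0/(nR)})$. Only the dependence on the network is shown. The lower bounds cover all schedules on the ring and torus, and all schedules with $\nu=\mathcal O(1)$ in the last column. Appendix D gives the derivation.*

| | Ring | Torus | Any graph with $\Delta=\mathcal O(1)$ |
|---|---|---|---|
| **Homogeneous, $\zeta=0$** | | | |
| Takezawa et al. (2026) | $\mathcal O(n^5)$ | $\mathcal O(n^3\log^2n)$ | $\mathcal O(n^3K_{\mathbf W}^2+n/p^2)$ |
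| This paper, upper bound | $\mathcal O(n^3\log^4n)$ | $\mathcal O(n^3\log^2n)$ | $\tilde{\mathcal O}(n^3)$ |
| This paper, lower bound | $\Omega(n^3)$ | $\Omega(n^3)$ | $\Omega(n^3)$ |
| **Heterogeneous, $\zeta\asymp\sigma$** | | | |
| Takezawa et al. (2026) | $\mathcal O(n^{11})$ | $\mathcal O(n^7)$ | $\mathcal O(n^3/p^4)$ |
| This paper, upper bound | $\mathcal O(n^7\log^4n)$ | $\mathcal O(n^5\log^4n)$ | $\tilde{\mathcal O}(n^3/\psi^4)$ |
| This paper, lower bound | $\Omega(n^7)$ | $\Omega(n^5)$ | $\Omega(n^3H^4)$ |

**Tightness:** Let $\Delta,\nu=\mathcal O(1)$, and consider errors below the trivial level $D$. The convex and non-convex bounds of Theorem 1 match Theorem 3 up to logarithms in two regimes:

- $\zeta=0$ and $R\ge D/(\psi^3\sigma^2)$.
- $R\ge D/(\psi\zeta^2)$ and some balanced set $U$ has $H=\Omega(1/\psi)$, as on the line, ring and torus.

In both regimes the last term of Theorem 1 is dominated by the second. We do not prove a lower bound for that last term alone, or for the strongly convex case.

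**Comparison with Other Methods:** Our improvement comes from choosing the weights on the given graph. For a prescribed fixed matrix, we recover Proposition 1 and do not sharpen it. Methods that add gradient accumulation, acceleration or auxiliary variables (Lu and De Sa, 2021; Yuan et al., 2022; Kluger et al., 2026) are outside the scope of Theorem 3 and can be faster than (3). The absolute constants in our construction are large, so our claims concern the scaling with $n$.

## 5 Proof Sketch

**Key Lemma:** A doubly stochastic matrix has operator norm one, so a deterministic schedule satisfies $c_{t,r}\le\operatorname{rank}(\boldsymbol\Phi_{t,r})/n$. To make $K$ small, we arrange that the rank falls to about $n/2^i$ within $\tilde{\mathcal O}(2^i)$ rounds of a typical starting time. This must hold for all scales $i$ at once. The next lemma achieves it on a line.

**Lemma 1.** *For every integer $h\ge1$, there are integers $T_j=\mathcal O(h2^j)$, $0\le j\le h$, and partitions $\mathcal I_1,\dots,\mathcal I_h$ of $\{0,\dots,T_h-1\}$ into intervals, such that*
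$$\sum_{I\in\mathcal I_i}|I|^2\le338\,T_iT_h$$
*and the following holds. For every $1\le m\le2^h$, there is a sequence of $T_h$ one-peer matrices on the line with $m$ nodes whose product is $\frac1m\mathbf 1\mathbf 1^\top$, and whose product over each $I\in\mathcal I_i$ has rank at most $2^{h-i}$.*

To average a line, we average its two halves recursively. We then slide the halves through each other by swaps until they interleave, and average neighbors. On its own, the sliding would be a permutation lasting order $m$ rounds, during which no noise is removed.

However, consecutive members of each half stay within distance two while they slide. We can therefore run a smaller copy of the whole schedule inside each moving half. Every level of such nesting costs a constant slowdown, which could compound to a power of $m$. We prevent this by letting the sliding at each large scale occupy only an $\mathcal O(1/h)$ fraction of the time.

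**From Lines to Graphs:** On a general graph, we partition the nodes into virtual lines of length $\tilde{\mathcal O}(1/\psi)$ and apply Lemma 1 to all of them in parallel. We then change the partition. Write $\boldsymbol\Pi_{\mathcal P}$ for the orthogonal projection that averages within each part of $\mathcal P$.

**Lemma 2.** *There are an integer $2\le s_0\le5n$ with $s_0=\mathcal O(\psi^{-1}\log n)$, and $M=\mathcal O(\log^3n)$ partitions $\mathcal P_1,\dots,\mathcal P_M$ of $V$, with the following properties.*

1. *Each partition has at most $5n/s_0$ parts, each of size at most $s_0$.*
2. *The parts of each partition can be ordered as lines so that every one-peer matrix on the union of these lines is a product of $\mathcal O(\Delta)$ one-peer matrices on $G$.*
3. *$\|\boldsymbol\Pi_{\mathcal P_1}\cdots\boldsymbol\Pi_{\mathcal P_M}-\mathbf J\|_{\rm op}\le\frac12$.*

After one partition has been averaged, the normalized rank is $\mathcal O(1/s_0)$. The remaining disagreement lasts for $\tilde{\mathcal O}(\Delta s_0)$ rounds, so it contributes only $\tilde{\mathcal O}(\Delta)$ to $K$.

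Every node keeps taking gradient steps throughout the construction. Proposition 2 accounts for these steps and needs only the products of the mixing matrices.

## 6 Conclusion

With periodic weights, the eigenvalue sum in the rate of Decentralized SGD can be replaced by a polylogarithm on every graph with a bounded-degree spanning tree. The same schedule replaces the spectral gap by the vertex expansion. For homogeneous data and a bounded number of peers, all these graphs therefore have the same optimal transient time up to logarithms. It remains open to obtain practical constants, and to determine the best rate on graphs whose spanning trees all have large degree.

## A Proof of Proposition 2

The descent estimates follow Koloskova et al. (2020). Measuring independent noise in the Frobenius norm is the key observation of Takezawa et al. (2026).

### A.1 Notation

Put $A:=\sigma^2K+\zeta^2\Gamma^2$ and $\tau:=T+\Gamma$. If $R<T$, or if $\mathbf x^{(0)}$ is optimal, the stepsize $\eta=0$ suffices, because $\|\nabla f(\mathbf x^{(0)})\|^2\le2LF_0$ and, in the convex cases, $F_0\le Lr_0/2$. From now on, let
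$$R\ge T,\qquad 0<\eta\le\frac1{20L\tau}.$$
Set $\mu=0$ in the non-convex case. The ratio $\beta:=w_{r+1}/w_r\ge1$ satisfies $\beta^{4\tau}\le e^{4\tau\mu\eta}\le2$. For a sequence $(a_r)$, write $\langle a\rangle:=\sum_{r<R}w_ra_r/\sum_{r<R}w_r$.

Let $\mathbf X^{(r)},\mathbf G^{(r)}\in\mathbb R^{d\times n}$ have the iterates and the stochastic gradients as columns. Then $\mathbf X^{(r+1)}=(\mathbf X^{(r)}-\eta\mathbf G^{(r)})\mathbf W^{(r)}$. Put $\Xi_r:=\frac1n\mathbb E\|\mathbf X^{(r)}(\mathbf I-\mathbf J)\|_F^2$. All second moments are finite, by smoothness and induction on $r$.

### A.2 Consensus Error

**Lemma 3.** *Suppose that $\mathbf G^{(t)}=\mathbf Z^{(t)}+\mathbf Y^{(t)}+\mathbf a^{(t)}\mathbf 1^\top$, where each term is determined by $\mathbf X^{(t)}$ and the samples of round $t$. Suppose also that, given $\mathbf X^{(t)}$, the columns of $\mathbf Z^{(t)}$ are independent and centered, with second moments at most $\sigma^2$. With $y_t:=\frac1n\mathbb E\|\mathbf Y^{(t)}\|_F^2$, we have*
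$$\langle\Xi\rangle\le32\eta^2\sigma^2K+8\eta^2\Gamma^2\langle y\rangle .$$

*Proof.* Unrolling the iteration gives
$$\mathbf X^{(r)}(\mathbf I-\mathbf J)=-\eta\sum_{t<r}(\mathbf Z^{(t)}+\mathbf Y^{(t)})\boldsymbol\Psi_{t,r}.$$
Given the entire schedule, the $\mathbf Z^{(t)}$ are martingale differences. The conditional mean of $\mathbf Z^{(t)\top}\mathbf Z^{(t)}$ is diagonal, with entries at most $\sigma^2$. Hence
$$\tfrac1n\mathbb E\Big\|\sum_{t<r}\mathbf Z^{(t)}\boldsymbol\Psi_{t,r}\Big\|_F^2\le\sigma^2\sum_{t<r}c_{t,r}.$$
Since $\mathbf Y^{(t)}$ is independent of $\boldsymbol\Psi_{t,r}$, we also have $\frac1n\mathbb E\|\mathbf Y^{(t)}\boldsymbol\Psi_{t,r}\|_F^2\le g_{r-t}^2y_t$. The Minkowski and Cauchy–Schwarz inequalities now give
$$\Xi_r\le2\eta^2\sigma^2\sum_{t<r}c_{t,r}+2\eta^2\Gamma\sum_{t<r}g_{r-t}y_t. \tag{4}$$

We have $\boldsymbol\Psi_{t,u}\boldsymbol\Psi_{u,r}=\boldsymbol\Psi_{t,r}$, with independent factors of norm at most one. So $g_k$ is nonincreasing, $g_{k+l}\le g_kg_l$, and $c_{t,r+l}\le g_l^2c_{t,r}$. For $m:=\lfloor4\Gamma\rfloor+1\le4\tau$, we get $g_m\le\Gamma/m\le\frac14$ and $\beta^m\le2$. Grouping the terms into blocks of length $m$ yields
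$$\sum_{k\ge1}\beta^kg_k\le\sum_{a\ge0}2^{a+1}4^{-a}\Gamma=4\Gamma,\qquad\sum_{k\ge1}\beta^kc_{t,t+k}\le4\kappa_t .$$
Averaging (4) therefore gives $\langle\Xi\rangle\le8\eta^2\sigma^2\langle\kappa\rangle+8\eta^2\Gamma^2\langle y\rangle$.

Finally, cover $\{0,\dots,R-1\}$ by subintervals of length $T$, using each index at most twice. Within one subinterval the weights vary by a factor of at most two. Thus $\langle\kappa\rangle\le4K$. ∎

### A.3 Non-convex Case

Let $\mathbf u:=\frac1n\sum_i\nabla f_i(\mathbf x_i^{(r)})$, so that $\mathbb E\|\mathbf u-\nabla f(\bar{\mathbf x}^{(r)})\|^2\le L^2\Xi_r$. By smoothness and $\eta L\le1$,
$$
\begin{aligned}
\mathbb Ef(\bar{\mathbf x}^{(r+1)})&\le\mathbb E\left[f(\bar{\mathbf x}^{(r)})-\eta\,\mathbf u^\top\nabla f(\bar{\mathbf x}^{(r)})+\frac{L\eta^2}2\|\mathbf u\|^2\right]+\frac{L\eta^2\sigma^2}{2n}\\
&\le\mathbb Ef(\bar{\mathbf x}^{(r)})-\frac\eta2\mathbb E\|\nabla f(\bar{\mathbf x}^{(r)})\|^2+\frac{\eta L^2}2\Xi_r+\frac{L\eta^2\sigma^2}{2n}.
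\end{aligned}
$$
Apply Lemma 3 with $\mathbf a^{(t)}=\nabla f(\bar{\mathbf x}^{(t)})$ and with the columns of $\mathbf Y^{(t)}$ equal to $\nabla f_i(\mathbf x_i^{(t)})-\nabla f(\bar{\mathbf x}^{(t)})$. Then $y_t\le2L^2\Xi_t+2\zeta^2$. Since $\eta L\Gamma\le\frac1{20}$, we obtain $\langle\Xi\rangle\le64\eta^2A$. Summing the descent inequality gives
$$\mathcal E_{\rm nc}\le\frac{2F_0}{\eta R}+\frac{L\eta\sigma^2}n+64L^2\eta^2A .$$
The claim follows with
$$\eta=\min\left\{\frac1{20L\tau},\ \sqrt{\frac{nF_0}{L\sigma^2R}},\ \left(\frac{F_0}{L^2AR}\right)^{1/3}\right\}.$$

### A.4 Convex Cases

Put $e_r:=\mathbb Ef(\bar{\mathbf x}^{(r)})-f^\star$ and $d_r:=\mathbb E\|\bar{\mathbf x}^{(r)}-\mathbf x^\star\|^2$. Omitting the round and the sample, write
$$\nabla F_i(\mathbf x_i)=[\nabla F_i(\mathbf x^\star)-\nabla f_i(\mathbf x^\star)]+[\nabla F_i(\mathbf x_i)-\nabla F_i(\bar{\mathbf x})]+[\nabla F_i(\bar{\mathbf x})-\nabla F_i(\mathbf x^\star)]+\nabla f_i(\mathbf x^\star). \tag{5}$$
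Take the first bracket as $\mathbf Z$ and the rest as $\mathbf Y$. By (2), $y_t\le3L^2\Xi_t+6Le_t+3\zeta^2$. Lemma 3 then gives
$$\langle\Xi\rangle\le64\eta^2A+96\eta^2\Gamma^2L\langle e\rangle. \tag{6}$$

The last term of (5) averages to zero over the nodes. The averaged stochastic gradient thus has second moment at most $3\sigma^2/n+3L^2\Xi_r+6Le_r$. Smoothness and strong convexity give
$$\nabla f_i(\mathbf x_i)^\top(\bar{\mathbf x}-\mathbf x^\star)\ge f_i(\bar{\mathbf x})-f_i(\mathbf x^\star)-\frac L2\|\mathbf x_i-\bar{\mathbf x}\|^2+\frac\mu2\|\mathbf x_i-\mathbf x^\star\|^2 .$$
Expanding $d_{r+1}$ and using Jensen's inequality and $\eta L\le\frac16$, we get
$$d_{r+1}\le\left(1-\frac{\mu\eta}2\right)d_r-\eta e_r+2\eta L\Xi_r+\frac{3\eta^2\sigma^2}n .$$
Multiply by $w_r$, sum, and insert (6). Since $192\eta^2L^2\Gamma^2\le\frac12$,
$$\mathcal E_{\rm c}=\langle e\rangle\le\frac{2r_0}{\eta\sum_{r<R}w_r}+\frac{6\eta\sigma^2}n+256L\eta^2A. \tag{7}$$

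If $\mu=0$, then $\sum_{r<R}w_r=R$, and we take
$$\eta=\min\left\{\frac1{20L\tau},\ \sqrt{\frac{nr_0}{\sigma^2R}},\ \left(\frac{r_0}{LAR}\right)^{1/3}\right\}.$$

If $\mu>0$, then $\sum_{r<R}w_r\ge e^{\mu\eta R/2}$. Put
$$\varepsilon:=\frac{\sigma^2}{n\mu R}+\frac{LA}{\mu^2R^2},\qquad\Lambda:=\max\left\{e,\frac{\mu r_0R}\varepsilon\right\},\qquad\eta:=\min\left\{\frac1{20L\tau},\frac{2\ln\Lambda}{\mu R}\right\},$$
taking the first value of $\eta$ when $\varepsilon=0$. The first term of (7) is at most $\varepsilon+40L\tau r_0e^{-\mu R/(40L\tau)}$. The other two are $\mathcal O(\varepsilon\ln^2\Lambda)$, and they vanish when $\varepsilon=0$. ∎

## B Proof of Theorem 2

### B.1 Useful Lemmas

**Lemma 4.** *Consider a deterministic schedule with period $T$ and $\|\boldsymbol\Psi_{0,T}\|_{\rm op}\le\frac12$. Suppose that for each $i=1,\dots,h$, the period splits into intervals with $\sum_I|I|^2\le\ell_iT$, and that the product over each of these intervals has rank at most $n\rho_i$. Then, with $\rho_0:=1$,*
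$$\Gamma\le3T,\qquad K\le\frac83\left(T\rho_h+\sum_{i=1}^h\rho_{i-1}\ell_i\right).$$

*Proof.* Any $k$ consecutive rounds contain at least $\lfloor k/T\rfloor-1$ complete periods. Hence $g_k\le\min\{1,2^{1-\lfloor k/T\rfloor}\}$, which gives $\Gamma\le3T$. It also gives $c_{t,r+2T}\le c_{t,r}/4$, and so $\kappa_t\le\frac43\sum_{k=1}^{2T}c_{t,t+k}$.

Extend the $i$-th partition periodically. For $t\in I$, let $u_i(t):=|I|+|I'|$, where $I'$ is the next interval. If $k\ge u_i(t)$, the rounds $t,\dots,t+k-1$ contain $I'$, so $c_{t,t+k}\le\rho_i$. Considering the largest such $i$, and taking $i=0$ if there is none, we obtain
$$c_{t,t+k}\le\rho_h+\sum_{i=1}^h\rho_{i-1}\mathbb 1[k<u_i(t)] .$$
The mean of $u_i$ over a period is $\frac1T\sum_I|I|(|I|+|I'|)\le2\ell_i$, by Cauchy–Schwarz. Summing over $k\le2T$ and averaging over $t$ finishes the proof. ∎

**Lemma 5.** *Consider disjoint pairs of nodes in a graph, each joined by a path with at most $\ell$ edges. Suppose that every node lies on at most $C$ of these paths. Then any one-peer matrix acting on these pairs is a product of at most $C(\ell+1)(2\ell-1)$ one-peer matrices on the graph.*

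*Proof.* Greedily color the paths with $C(\ell+1)$ colors so that paths of the same color are disjoint. Treat one color at a time. On each path, swap the first value forward until it is next to the last value, apply the required operation, and undo the swaps. This takes at most $2\ell-1$ rounds and restores all intermediate values. ∎

**Lemma 6.** *The nodes of a tree with maximum degree $\Delta$ can be ordered so that the paths between consecutive nodes have at most three edges, and each node lies on at most $2\Delta$ of these paths.*

*Proof.* List the root and follow a depth-first walk. List a node of even depth when it is entered from its parent. List a node of odd depth when the walk leaves it for its parent.

Every second step of the walk starts at odd depth, and each such step lists one of its endpoints. Consecutive listed nodes are therefore at most three steps apart. The connecting paths lie in disjoint stretches of the walk, and the walk crosses each edge twice. ∎

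### B.2 Proof of Lemma 1

**Durations.** Let $B=2^b$ be the smallest power of two with $B\ge144h$, and write $j':=\max\{j-b,0\}$. Define
$$T_0:=B,\qquad T_{j+1}:=2T_j+12T_{j'} .$$
Then $T_{j+1}\ge2T_j$ and $T_{j'}\ge B2^{j'}\ge2^j$. For $j\le b$, we have $T_j=13B2^j-12B$. For $j\ge b$, we have $T_{j'}\le T_j/B$, so $T_{j+1}\le2T_j(1+6/B)$. Since $(1+6/B)^h\le2$, it follows that $T_j\le26B2^j=\mathcal O(h2^j)$ for all $j\le h$.

**Construction.** We define a sequence $S_j$ of $T_j$ rounds that exactly averages a line with at most $2^j$ nodes. Empty lines are allowed. The sequence $S_0$ consists of $B$ identity matrices.

To define $S_{j+1}$ on $m\le2^{j+1}$ nodes, split the line into halves of sizes $k^+=\lceil m/2\rceil$ and $k=\lfloor m/2\rfloor$. Then:

1. Run $S_j$ on both halves in parallel.
2. Run the *merge stage of level $j$* described below, which lasts $12T_{j'}$ rounds.
3. Run $S_j$ on both halves again.

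The third step does not change the total product. Its purpose is to keep the share of time spent in merge stages small.

At the start of the merge stage, label the positions $a_1,\dots,a_{k^+},b_1,\dots,b_k$. For $u=k^+-1,\dots,0$, let *arrangement $u$* sort the labels by the keys
$$a_i\mapsto i,\qquad b_i\mapsto i+u+\tfrac12 .$$
The first arrangement is the initial one, and arrangement $0$ is $a_1b_1a_2b_2\cdots$. One round of disjoint adjacent swaps leads from $u$ to $u-1$: each $b_i$ swaps with $a_{i+u}$ if that label exists. In every arrangement, $a_i$ and $a_{i+1}$ are at distance at most two, and so are $b_i$ and $b_{i+1}$.

Regard the $a$-labels and the $b$-labels as two virtual lines. By repeated halving, split each into $2^{j-j'}$ blocks with at most $2^{j'}$ labels. The *inner sequence* runs $S_{j'}$ on all these blocks in parallel. The merge stage has $T_{j'}$ slots of twelve rounds, used as follows.

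- *Rounds 1–9* perform the next round of the inner sequence on the values attached to the labels. Its pairs are at distance at most two. Group them by their left position modulo three. Each group spans disjoint intervals and takes three rounds: swap, operate, swap back. The labels do not move.
- *Round 10* moves labels and values to the next arrangement, unless arrangement $0$ has been reached. It is reached by the last slot, because $T_{j'}\ge2^j\ge k^+$.
- *Rounds 11–12* are idle except in the last slot. There, if $k^+=k$, average each pair $(a_i,b_i)$. If $k^+=k+1$, first mix $(a_i,b_i)$ with $\theta_i=(k+1-i)/m$, and then average each pair $(b_i,a_{i+1})$.

**Exact averaging.** By induction, after step 1 all $a$-labels hold the mean $\alpha$ of the first half, and all $b$-labels hold the mean $\alpha'$ of the second. The inner sequence preserves these values. If $k^+=k$, the last slot clearly produces the overall mean.

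If $k^+=k+1$, set $\theta_{k+1}=0$ and track the coefficient of $\alpha$. It ends at $1-\theta_1=(k+1)/m$ on $a_1$. On $b_i$ and $a_{i+1}$, it ends at $(\theta_i+1-\theta_{i+1})/2=(k+1)/m$. Every node thus holds $(k^+\alpha+k\alpha')/m$, and step 3 preserves this value.

**Rank intervals.** Fix $i\ge1$. We prove the following by induction on $j\in\{i,\dots,h\}$. The rounds of $S_j$ split into intervals, independent of $m$, over which the products have rank at most $2^{j-i}$, and whose squared lengths sum to
$$Q_j\le338\cdot2^{j-i}T_i^2. \tag{8}$$
For $j=i$, a single interval works.

For $j>i$, unroll steps 1 and 3 down to level $i$. This gives $2^{j-i}$ stretches of length $T_i$. Each runs $S_i$ on $2^{j-i}$ blocks, so its product has rank at most $2^{j-i}$. Consecutive stretches are separated by exactly one merge stage. For $i\le l<j$, there are $2^{j-l-1}$ such stages of level $l$. We treat them in two ways.

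If $l'<i$, attach the stage to the preceding stretch. The resulting interval has length at most $13T_i$, and the rank does not increase.

If $l'\ge i$, then $l'=l-b$. Across the whole line, the inner sequence runs $S_{l'}$ on $2^{j-l'}$ blocks. Take the intervals of $S_{l'}$ and replace each round by its slot. The product over such an interval is the inner product, multiplied by permutations and possibly by the two final rounds. Its rank is therefore at most $2^{j-l'}2^{l'-i}=2^{j-i}$.

Adding the contributions and using the induction hypothesis,
$$Q_j\le169\cdot2^{j-i}T_i^2+\sum_{l<j:\ l'\ge i}2^{j-l-1}\cdot144\,Q_{l-b}\le2^{j-i}T_i^2\left(169+338\cdot\frac{72h}B\right).$$
This proves (8), because $B\ge144h$. Taking $j=h$ and using $2^{h-i}T_i\le T_h$ proves the lemma. ∎

### B.3 Proof of Lemma 2

Order the nodes as $v_1,\dots,v_n$ by applying Lemma 6 to a spanning tree of maximum degree $\Delta$. Call this virtual line $P$. By Lemma 5, a one-peer matrix on $P$ is a product of $\mathcal O(\Delta)$ one-peer matrices on $G$. Put
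$$s:=2\lceil20\psi^{-1}\ln n\rceil+1 .$$
If $n<2s$, take $s_0=n$, $M=1$ and $\mathcal P_1=\{V\}$. From now on, let $n\ge2s$ and $s_0:=10s$. Call a partition *admissible* if it has properties 1 and 2, with a sufficiently large absolute constant in property 2.

Cut $P$ into *cells* of two consecutive nodes, with three nodes in the last cell if $n$ is odd. Group consecutive cells into *blocks* of $s$ cells, letting the last block absorb the remainder. There are $q\le n/(2s)$ blocks, each with at most $4s$ nodes. They form an admissible partition $\mathcal P_0$.

The *cell graph* has the set $\mathcal C$ of cells as its vertices. Two cells are adjacent if an edge of $G$ joins them. We claim that
$$|N(\mathcal U)|\ge\frac\psi5|\mathcal U|\qquad\text{for all }\mathcal U\subset\mathcal C\text{ with }|\mathcal U|\le|\mathcal C|/2. \tag{9}$$
First, every $U\subset V$ satisfies $|N(U)|\ge\frac\psi3\min\{|U|,n-|U|\}$. This is clear if $|U|\le n/2$. Otherwise, let $U':=V\setminus(U\cup N(U))$. Then $N(U')\subset N(U)$, so
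$$n-|U|=|U'|+|N(U)|\le(1+1/\psi)|N(U)|\le3|N(U)|/\psi .$$
Applying this bound to the union of the cells in $\mathcal U$ gives $|N(\mathcal U)|\ge\frac13\cdot\frac\psi3\cdot2|\mathcal U|$, which implies (9).

**Lemma 7.** *Let $\mathcal A$ and $\mathcal B$ be disjoint families of $k$ blocks each. The cell graph contains at least $k/4$ vertex-disjoint paths, each with at most $2s$ cells, that start in distinct blocks of $\mathcal A$ and end in distinct blocks of $\mathcal B$.*

*Proof.* After $j$ steps, we maintain a set $\mathcal S$ of $j$ source cells in distinct blocks of $\mathcal A$, a set $\mathcal T$ of $j$ sink cells in distinct blocks of $\mathcal B$, and a bijection
$$\pi:\mathcal C\setminus\mathcal T\to\mathcal C\setminus\mathcal S .$$
The map $\pi$ sends each cell to itself or to a neighbor, and it moves at most $j(s-1)$ cells. Initially, $j=0$ and $\pi$ is the identity.

Suppose that $j<k/2$. Let $\mathcal A'$ and $\mathcal B'$ be the sets of cells in the blocks of $\mathcal A$ without a source and in the blocks of $\mathcal B$ without a sink. Each has more than $js$ cells.

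On $\mathcal C\setminus\mathcal T$, draw an arc $x\to x'$ if $\pi(x')$ equals $x$ or is adjacent to $x$. Every vertex has a loop. The out-neighborhood and in-neighborhood of a set $\mathcal U$ are
$$\pi^{-1}\big((\mathcal U\cup N(\mathcal U))\setminus\mathcal S\big)\qquad\text{and}\qquad\big(\pi(\mathcal U)\cup N(\pi(\mathcal U))\big)\setminus\mathcal T .$$
If $js<|\mathcal U|\le|\mathcal C|/2$, then by (9) and $s\ge10/\psi$, both have size at least
$$(1+\psi/5)|\mathcal U|-j\ge(1+\psi/10)|\mathcal U|\ge e^{\psi/20}|\mathcal U| .$$
The forward ball around $\pi^{-1}(\mathcal A')$ and the backward ball around $\mathcal B'$, both of radius $(s-1)/2$, therefore each contain more than half of the cells. So they intersect, and there is a simple directed path $x_0,\dots,x_l$ with $l\le s-1$, $\pi(x_0)\in\mathcal A'$ and $x_l\in\mathcal B'$.

Make $\pi(x_0)$ a source and $x_l$ a sink. For $i<l$, send $x_i$ to the old value of $\pi(x_{i+1})$. This restores the invariant for $j+1$.

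Stop at $j=\lceil k/2\rceil$. The map $\pi$ is injective and no source is in its image. Iterating it from the sources thus gives $j$ disjoint paths that end at the sinks. These paths have at most $js$ cells in total, so at least half of them have at most $2s$ cells. ∎

**Lemma 8.** *For every row vector $\mathbf v$ with $\mathbf v\mathbf 1=0$, some admissible partition $\mathcal P$ satisfies*
$$\|\mathbf v(\mathbf I-\boldsymbol\Pi_{\mathcal P})\|^2\ge\frac{\|\mathbf v\|^2}{576(1+\ln n)} .$$

*Proof.* Put $\mathbf u:=\mathbf v\boldsymbol\Pi_{\mathcal P_0}$. If $\mathbf u=0$, take $\mathcal P_0$. Otherwise, consider a median of the $q$ block values of $\mathbf u$. Since $\mathbf u\mathbf 1=0$, the squared deviations of these values from the median sum to at least $\|\mathbf u\|^2/(4s)$.

After replacing $\mathbf v$ by $-\mathbf v$ if necessary, the positive deviations $\delta_1\ge\delta_2\ge\cdots$ carry at least half of this sum. There are at most $q/2$ of them. Choose $k$ to maximize $k\delta_k^2$. Then $\delta_i^2\le k\delta_k^2/i$ for all $i$, so
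$$k\delta_k^2\ge\frac{\|\mathbf u\|^2}{8s(1+\ln n)} .$$
Apply Lemma 7 to the $k$ highest blocks and to $k$ blocks whose values are at most the median.

Designate one node of each cell as *spare*. For each path, merge its two end blocks into one part. Then reassign to this part the spare node of every cell on the path. The paths are disjoint, so this defines a partition $\mathcal P$. It has at most $q\le5n/s_0$ parts, each with at most $8s+2s=s_0$ nodes. Every block keeps at least one node from each of its cells.

To verify property 2, form a graph $G'$ from the line $P$ by adding one edge of $G$ for each pair of consecutive cells on a chosen path. Its maximum degree is at most four. Nodes in cells that are equal, consecutive on $P$, or consecutive on a chosen path are within distance five in $G'$. Each part is therefore connected when we join its nodes at $G'$-distance at most five.

By Lemma 6, each part can be ordered so that consecutive nodes are within $G'$-distance $15$. Balls of radius $15$ in $G'$ have bounded size. Lemma 5 thus writes a one-peer matrix on these lines as a product of $\mathcal O(1)$ one-peer matrices on $G'$. Each of the latter is the product of a one-peer matrix on $G$ and one on $P$. Hence $\mathcal P$ is admissible.

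Each merged part contains $s$ disjoint pairs of nodes whose $\mathbf u$-values differ by at least $\delta_k$. Consequently,
$$\|\mathbf u(\mathbf I-\boldsymbol\Pi_{\mathcal P})\|^2\ge\frac k4\cdot\frac{s\delta_k^2}2\ge\frac{\|\mathbf u\|^2}{\omega^2},\qquad\omega:=8\sqrt{1+\ln n}.$$
By the triangle inequality,
$$\|\mathbf v\|\le\omega\|\mathbf v(\mathbf I-\boldsymbol\Pi_{\mathcal P})\|+(\omega+1)\|\mathbf v(\mathbf I-\boldsymbol\Pi_{\mathcal P_0})\| .$$
One of the two norms on the right is therefore at least $\|\mathbf v\|/(3\omega)$. ∎

**Choice of the partitions.** Let $\mathbf Y\ne0$ be an $n\times n$ matrix with columns $\mathbf y_i$ and $\mathbf Y\mathbf 1=0$. For a standard Gaussian vector $\boldsymbol\gamma$, put
$$\mathbf v:=\boldsymbol\gamma^\top\mathbf Y,\qquad\chi:=\max_{\mathbf y_i\ne\mathbf y_j}\frac{(\boldsymbol\gamma^\top(\mathbf y_i-\mathbf y_j))^2}{\|\mathbf y_i-\mathbf y_j\|^2}.$$
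The variable $\chi$ is a maximum of at most $n^2$ squared standard normals, so $\mathbb E\chi=\mathcal O(\log n)$. For every partition,
$$\|\mathbf Y(\mathbf I-\boldsymbol\Pi_{\mathcal P})\|_F^2=\sum_{S\in\mathcal P}\frac1{2|S|}\sum_{i,j\in S}\|\mathbf y_i-\mathbf y_j\|^2,$$
and the same identity holds for $\mathbf v$. Lemma 8 therefore implies
$$\frac{\|\mathbf v\|^2}{576(1+\ln n)}\le\chi\max_{\mathcal P\text{ admissible}}\|\mathbf Y(\mathbf I-\boldsymbol\Pi_{\mathcal P})\|_F^2 .$$
Take expectations and use $\mathbb E\|\mathbf v\|^2=\|\mathbf Y\|_F^2$. It follows that some admissible partition satisfies
$$\|\mathbf Y\boldsymbol\Pi_{\mathcal P}\|_F^2\le\left(1-\frac c{\log^2n}\right)\|\mathbf Y\|_F^2 .$$
Start from $\mathbf Y=\mathbf I-\mathbf J$ and repeat this step. After $M=\mathcal O(\log^3n)$ steps, the Frobenius norm is at most $\frac12$, which gives property 3. ∎

### B.4 Completing the Proof

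**General graphs.** Let $h:=\lceil\log_2s_0\rceil=\mathcal O(\log n)$. For each partition of Lemma 2 in turn, run Lemma 1 on all its parts in parallel. Implement each virtual round by exactly $z=\mathcal O(\Delta)$ rounds on $G$, padding with identity matrices. Repeat the whole sequence periodically. The period is
$$T=MzT_h=\mathcal O(\Delta\psi^{-1}\log^5n),$$
and $\|\boldsymbol\Psi_{0,T}\|_{\rm op}\le\frac12$.

The product over an interval of $\mathcal I_i$, stretched by the factor $z$, has rank at most $(5n/s_0)2^{h-i}\le10n2^{-i}$. Lemma 4 therefore applies with $\rho_i=10\cdot2^{-i}$ and $\ell_i=338zT_i$. It gives $\Gamma\le3T$ and
$$K=\mathcal O(Mzh+zh^2)=\mathcal O(\Delta\log^4n).$$

**Line and ring.** Repeat the sequence of Lemma 1 with $h=\lceil\log_2n\rceil$. Then $T=\mathcal O(n\log n)$. Lemma 4, with $\rho_i=2\cdot2^{-i}$ and $\ell_i=338T_i$, gives $\Gamma\le3T$ and $K=\mathcal O(h^2)$.

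**Grid and torus.** Take the sequence for a line with $\sqrt n$ nodes and $h=\lceil\log_2\sqrt n\rceil$. Replace each matrix $\mathbf W$ by the two rounds $\mathbf W\otimes\mathbf I$ and $\mathbf I\otimes\mathbf W$. Then $T=2T_h=\mathcal O(\sqrt n\log n)$, and the product over a doubled interval has the form $\boldsymbol\Phi\otimes\boldsymbol\Phi$. Lemma 4 applies with $\rho_i=4\cdot4^{-i}$ and $\ell_i=676T_i$. It gives $\Gamma\le3T$ and $K=\mathcal O(h\sum_i2^{-i})=\mathcal O(\log n)$. ∎

## C Proof of Theorem 3

We use a quadratic with different curvatures on the two sides of its minimum, as in the Local SGD lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022).

**Instance.** Let $\varepsilon$ be the minimum of $D$ and the largest of the three summands in the theorem. We may assume that $\varepsilon>0$, and it suffices to show $\mathcal E=\Omega(\varepsilon)$. Put
$$\phi(x):=\frac L4x^2+\frac L8x|x|,\qquad\lambda:=\frac{L\varepsilon}{4D},\qquad z_i:=\zeta\left(\mathbb 1[i\in U]-\frac{|U|}n\right).$$
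With independent $\xi,\xi'\sim\mathcal N(0,\sigma^2/2)$, define
$$f(\mathbf x):=\frac L2x_1^2+\frac\lambda2x_2^2+\frac L4x_3^2+\phi(x_4)+\phi(x_5),\qquad F_i(\mathbf x;\xi,\xi'):=f(\mathbf x)+\xi x_3+\xi'x_4+z_ix_5 .$$
Assumptions 2 and 3 hold, with $\mathbf x^\star=0$.

Start at $x_3=x_4=x_5=0$. For the criterion $\mathcal E_{\rm nc}$, choose $Lx_1^2=\lambda x_2^2=F_0$. For $\mathcal E_{\rm c}$, choose $x_1^2=x_2^2=r_0/2$. In either case, the first two coordinates initially contribute $\Omega(D)$ and $\Omega(\varepsilon)$ to the error. Moreover, both $\|\nabla f(\mathbf x)\|^2$ and $Lf(\mathbf x)$ are at least $\frac{L^2}{16}(x_3^2+x_4^2+x_5^2)$.

**Large and small stepsizes.** Write $\alpha:=\eta L$. If $\alpha>2$, the first coordinate never shrinks, so $\mathcal E=\Omega(D)$. If $\alpha\le D/(\varepsilon R)$, then $\eta\lambda\le1/(4R)$. The second coordinate then keeps at least three quarters of its initial value, so $\mathcal E=\Omega(\varepsilon)$.

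It remains to treat $D/(\varepsilon R)<\alpha\le2$. In this range, $\alpha R\ge1$.

**Third coordinate.** Its average over the nodes follows a linear recursion. Its second moment at round $r$ is
$$\frac{\eta^2\sigma^2}{2n}\sum_{k<r}(1-\alpha/2)^{2k}\ge\frac{\eta^2\sigma^2}{2n\alpha}(1-e^{-\alpha r}).$$
Hence $\mathcal E=\Omega(\alpha\sigma^2/n)$.

**Bias caused by $\phi$.** Let the row vector $\mathbf u^{(r)}\in\mathbb R^n$ collect either the fourth or the fifth coordinates of all nodes. Put
$$m_r:=-\tfrac1n\mathbb E[\mathbf u^{(r)}\mathbf 1],\qquad y_r:=\tfrac1n\mathbb E\|\mathbf u^{(r)}\|_1,\qquad Y:=\frac1R\sum_{t<\lfloor R/2\rfloor}y_t .$$
Since $\phi'(x)=\frac L2x+\frac L4|x|$, we have $m_0=0$ and $m_{r+1}=(1-\alpha/2)m_r+\alpha y_r/4$. Therefore
$$\frac1R\sum_{r<R}m_r=\frac1{2R}\sum_{t<R}y_t\left(1-(1-\alpha/2)^{R-1-t}\right)\ge\frac{1-e^{-1/4}}2\,Y .$$
By Jensen's inequality,
$$\mathcal E=\Omega(L^2Y^2). \tag{10}$$

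**Fourth coordinate.** For $t\ge1$, condition on $\mathbf u^{(t-1)}$ and $\mathbf W^{(t-1)}$. Each entry of $\mathbf u^{(t)}$ is then Gaussian, with variance
$$\frac{\eta^2\sigma^2}2\sum_j\big(W_{ji}^{(t-1)}\big)^2\ge\frac{\eta^2\sigma^2}{2\nu}.$$
Thus $y_t\ge\eta\sigma/\sqrt{\pi\nu}$, and (10) gives $\mathcal E=\Omega(\alpha^2\sigma^2/\nu)$.

**Fifth coordinate.** Suppose that $H\ge1$, since otherwise the third summand vanishes. The entries of $\mathbf 1_U^\top\boldsymbol\Phi_{t,r}$ lie in $[0,1]$, and the columns of each mixing matrix sum to one. A round therefore moves mass at most $|N(U)|$ out of $U$. With $\mathbf z:=(z_1,\dots,z_n)$ and $r-t\le H$, this gives
$$\mathbf z\boldsymbol\Phi_{t,r}\mathbf 1_U\ge\zeta\left(|U|-H|N(U)|-\frac{|U|^2}n\right)\ge\frac{\zeta n}{16}.$$
Unrolling $H$ rounds, with $\phi'$ applied entrywise,
$$\eta\sum_{r=t}^{t+H-1}\mathbf z\boldsymbol\Phi_{r,t+H}=\mathbf u^{(t)}\boldsymbol\Phi_{t,t+H}-\mathbf u^{(t+H)}-\eta\sum_{r=t}^{t+H-1}\phi'(\mathbf u^{(r)})\boldsymbol\Phi_{r,t+H}.$$
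Doubly stochastic matrices do not increase the $\ell_1$ norm, and $|\phi'(x)|\le L|x|$. Hence
$$\frac{\eta\zeta H}{16}\le y_t+y_{t+H}+\alpha\sum_{r=t}^{t+H-1}y_r .$$
Sum over $0\le t<\lfloor R/2\rfloor-H$. There are at least $R/4$ such values, so $(2+\alpha H)Y\ge\eta\zeta H/64$. By (10), $\mathcal E=\Omega(\zeta^2\min\{1,\alpha^2H^2\})$.

**Combining the bounds.** Substituting $\alpha>D/(\varepsilon R)$ into the three estimates yields
$$\mathcal E=\Omega\left(\frac{\sigma^2D}{\varepsilon nR}+\frac{\sigma^2D^2}{\nu\varepsilon^2R^2}+\min\left\{\zeta^2,\frac{\zeta^2H^2D^2}{\varepsilon^2R^2}\right\}\right).$$
By the definition of $\varepsilon$, at least one of these three terms is at least $\varepsilon$. ∎

## D Derivation of Transient Iterations

For a rate $(A,\tau)$, the first term of the non-convex bound dominates the other two once
$$R\ge\frac{LF_0}{\sigma^2}\max\left\{\frac{n^3A^2}{\sigma^4},\ n\tau^2\right\}.$$
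The upper bounds in Table 1 follow by inserting Proposition 1, or Proposition 2 together with Theorem 2. For the fixed matrices we use the orders reported by Takezawa et al. (2026): $(K_{\mathbf W},1/p)$ is of order $(n,n^2)$ on the ring and $(\log n,n)$ on the torus. In the last column, $\psi\ge2/n$ gives $n\tau^2=\tilde{\mathcal O}(n^3)$ for our schedule.

For the lower bounds, fix $L,F_0,\sigma,\zeta$ and let $n$ grow. For $R=\delta n^3/\nu^2$, the second summand in Theorem 3 exceeds the first by a factor of order $\delta^{-1/6}$. When $\zeta>0$, the same holds for the third summand at $R=\delta n^3H^4$. Taking $\delta$ to be a small constant gives the bounds $\Omega(n^3)$ for $\nu=\mathcal O(1)$ and $\Omega(n^3H^4)$.

On the ring, every schedule has $\nu\le3$, and a half-ring gives $H=\Theta(n)$. On the torus, every schedule has $\nu\le5$, and a band containing half of the rows gives $H=\Theta(\sqrt n)$.
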